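\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\STOP}{STOP}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{The Exact Exponent of the Price of an Unknown Distribution\\ in Online Multi-Armed Bandits with Long Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online multi-armed bandit problem, a player spends $K$ pulls on a stream of $N$ Bernoulli bandits with i.i.d.\ means, never returns to an earlier bandit, and tries to minimize total loss. Roy, Thirumalai and Zurier asked whether an unknown distribution of the means can be learned during play under fewer regularity conditions than theirs. We determine the worst-case cost of having no conditions at all. If $N\le K$ and $N/\log K\to\infty$, the best strategy that does not know the distribution loses a factor $(K/N)^{\gamma}K^{o(1)}$ against the best strategy that does. Here $\gamma\approx0.19545$ is the maximum of an explicit function of one variable. The lower bound uses two distributions on three points, and a likelihood-based threshold strategy matches it for all distributions. We obtain the same exponent for choosing one of $N$ i.i.d.\ costs in $[1/R,1]$: when $N/\log R\to\infty$, not knowing their distribution costs a factor $R^{\gamma+o(1)}$.
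\end{abstract}

\section{Introduction}

In most bandit problems, an arm that was abandoned too early can be tried again. Roy, Thirumalai and Zurier \cite{RTZ} introduced a variant in which this is forbidden and the supply of arms is finite. A demanding player may then run out of bandits, while a lenient one settles for a poor bandit. The right standard depends on the distribution of the bandits. We study how much is lost when the player must learn it along the way.

\subsection{Our Problem}

There are $N$ bandits, with means $p_1,\dots,p_N$ drawn i.i.d.\ from a distribution $F$ on $[0,1]$. A pull of bandit $i$ gives heads, a loss of $1$, with probability $p_i$. The player may pull the current bandit or leave it for good, except that the last bandit cannot be left. The game ends after $K$ pulls. The player knows $N$ and $K$.

For unknown $F$, Section 4 of \cite{RTZ} sketches a strategy that is optimal up to a constant factor on equicontinuous families with a power-law left tail. Its authors ask for a strategy that needs fewer constraints, or a proof that there is none. We measure the difficulty of the unconstrained problem as follows.

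\begin{definition}[Price of an unknown distribution]
Let $\mathcal S(F)$ be the expected total loss of a possibly randomized strategy $\mathcal S$, and let $\OPT(F)=\min_{\mathcal S}\mathcal S(F)$. Set
\[
\mathcal P(N,K)=\inf_{\mathcal S}\ \sup_{F:\,\OPT(F)>0}\ \frac{\mathcal S(F)}{\OPT(F)}.
\]
\end{definition}

For $0<g\le1$, let $y$ be the unique positive root of $(1+g)^2y=g(1+y)^{1-g}$, and put
\begin{equation}\label{gamma}
v(g)=\frac{(1-gy)^2}{(1+y)(1+g^2y)},\qquad \gamma=\max_{0<g\le1}\frac{g\,v(g)}{1+g}.
\end{equation}
Numerically, $\gamma\approx0.19545$, attained near $g=0.61$.

\begin{theorem}[Bernoulli bandits]\label{main}
Let $K\to\infty$, with $N\le K$ and $N/\log K\to\infty$. Then
\[
\mathcal P(N,K)=(K/N)^{\gamma}K^{o(1)}.
\]
\end{theorem}

At $K=N^2$, for instance, the price is $N^{\gamma+o(1)}$. The hard distributions depend on $N$ and $K$.

As in \cite{RTZ}, we first treat fixed payouts. In our version of that case, the player sees $p_1,p_2,\dots$ in turn, stops at an index $J\le N$, and pays $p_J$. Let $\STOP(F)$ be the least value of $\E p_J$ when $F$ is known.

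\begin{theorem}[Fixed payouts]\label{fixed}
Let $R\to\infty$ and $N/\log R\to\infty$. Then
\[
\inf_J\sup_F\frac{\E_F\,p_J}{\STOP(F)}=R^{\gamma+o(1)},
\]
where $J$ ranges over randomized stopping rules and $F$ over distributions on $[1/R,1]$.
\end{theorem}

\subsubsection{Earlier Work}

The fixed payout case is the setting of the i.i.d.\ minimization prophet inequality \cite{LM}. The closest result is due to Li and Wu \cite{LW}. They give predetermined thresholds whose cost is at most $R^{(1-1/N)^N}\le R^{1/e}$ times $\E\min_ip_i$. This bounds the ratio in Theorem \ref{fixed} by $R^{1/e}$, the best earlier bound we know. Their nearly matching example compares an informed player with the prophet, so it gives no lower bound for our ratio. Theorem \ref{fixed} lowers the exponent for this ratio from $1/e\approx0.368$ to $\gamma$ and shows that $\gamma$ is optimal.

Goldenshluger and Zeevi \cite{GZ} show that a rank-based stopping rule is first-order optimal on suitable nonparametric classes of distributions. Bernoulli bandits with an unlimited supply of arms are studied in \cite{BCZHS,CH}; there the player cannot run out of bandits. Our lower bound is a change-of-measure argument in the tradition of Lai and Robbins \cite{LR}, and our threshold is a penalized form of the classical generalized likelihood ratio statistic. The main work is to show that this threshold always rises fast enough.

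\subsection{Notation and Definitions}

Logarithms are natural. For $a,b\ge0$, let $\kl(a\|b)=a\log(a/b)-a+b$, with the usual conventions at zero. This function is nonnegative, lower semicontinuous, jointly convex and homogeneous, and hence subadditive. It satisfies
\begin{equation}\label{dual}
\kl(a\|b)\ge a\log W-b(W-1)\qquad(W>0).
\end{equation}
For measures on a finite set, $D(\mu\|\lambda)=\sum_a\kl(\mu(a)\|\lambda(a))$. For a function $x$ on that set, $\mu(x)=\sum_ax(a)\mu(a)$. We need the following facts about \eqref{gamma}, which are proved in Appendix \ref{app-const}.

\begin{lemma}[The constant $\gamma$]\label{const}
We have $25/128<\gamma<0.22$, and $v(g)$ takes every value in $[9/25,1)$. With $v=v(g)$, $z=1/(1+y)$ and $c=1/(1+g^2y)$, we have $gy<1$ and
\[
1-v=cz(1+g)^2y,\qquad \Big(\sqrt{vz}+\sqrt{(1-v)(1-z)}\Big)^2=c,\qquad (1-v)z^{-g}=gc\le2(1-\sqrt v).
\]
\end{lemma}

\section{Unknown Distribution: Fixed Payout Case}\label{sec-fixed}

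Throughout this section, $M=\log R\to\infty$ and $N/M\to\infty$.

\subsection{A lower bound on any strategy}

\begin{theorem}[Two hard distributions]\label{lower}
There are a constant $v\in(0,1)$ and distributions $F_0,F_1$ on $\{1/R,R^{v-1},1\}$ such that every randomized stopping rule has $\E_{F_i}p_J\ge R^{\gamma-o(1)}\STOP(F_i)$ for some $i\in\{0,1\}$.
\end{theorem}

\begin{proof}
Let $g$ attain the maximum in \eqref{gamma}, so that $g(v-\gamma)=\gamma$. In the notation of Lemma \ref{const}, set $u=1-v$, $\alpha=c(1-gy)$, $\beta=cg(1+y)$ and $\mu=cg$. That lemma gives
\[
\frac v\alpha+\frac u{\alpha+\beta}=1,\qquad \sigma:=\alpha+\kl(\mu\|\beta)=c-\mu\log(1+y),\qquad u-\kl(\mu\|u)=g\sigma.
\]
Put $\tau=(v-\gamma)/\sigma$. Since $\sigma\ge\alpha\ge v$, we have $0<\tau<1$.

Call the three values low, middle and high. Under $F_0$, low and middle have probabilities $\alpha M/N$ and $\beta M/N$. Under $F_1$, they have probabilities $0$ and $uM/N$.

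Under $F_1$, taking the first middle value fails with probability at most $R^{-u}$. So $\STOP(F_1)\le2R^{v-1}$. Under $F_0$, accept only low values among the first $\lfloor vN/\alpha\rfloor$, and afterwards accept low or middle values. The first stage fails with probability $R^{-v+o(1)}$, and both fail with probability $R^{-1+o(1)}$. So $\STOP(F_0)\le R^{-1+o(1)}$.

Let $n=\lfloor\tau N\rfloor$. Let $E$ be the event that the first $n$ values include no low value and exactly $\lfloor\tau\mu M\rfloor$ middle values. By Stirling's formula,
\[
\Pr\nolimits_{F_0}(E)=R^{-\tau\sigma+o(1)},\qquad \Pr\nolimits_{F_1}(E)=R^{-\tau\kl(\mu\|u)+o(1)}.
\]
Given $E$, these $n$ values are in uniformly random order under both distributions. Hence $\Pr(J\le n\mid E)$ is the same under both.

If this probability is at least $1/2$, the cost under $F_0$ is at least $R^{v-1-\tau\sigma-o(1)}=R^{\gamma-1-o(1)}$. Otherwise, consider $F_1$ and the event that $E$ holds, $J>n$, and all later values are high. It contributes a cost of at least
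\[
R^{-\tau\kl(\mu\|u)-(1-\tau)u-o(1)}=R^{-u+\tau g\sigma-o(1)}=R^{\gamma+v-1-o(1)}.\qedhere
\]
\end{proof}

\subsection{A strategy with the optimal exponent}

Fix $\eps\le1/2$ with $1/\eps$ an integer. Let $T=1-\eps$ and $\Gamma=\{0,\eps,\dots,1-\eps\}$. The \emph{level} of a value $p$ is the largest $a\in\Gamma$ with $R^{a-1}\le\max(p,1/R)$.

Divide the end of the stream into $T/\eps^2$ blocks of $\lfloor\eps^2N\rfloor$ bandits each. The $n_0\ge\eps N$ bandits before these blocks are reserved for Section \ref{sec-bern}. Block $j=0,1,\dots$ occupies the time interval $(j\eps^2,(j+1)\eps^2]$. For $t$ in this interval, let $\mu_t(a)$ be the number of values of level $a$ in the block, divided by $\eps^2M$. We call $(\mu_t)$ the \emph{data}. It is defined from the whole stream, regardless of when the player stops.

\begin{definition}[Hypotheses and the threshold]
A \emph{hypothesis} is a pair $(\lambda,v)$, where $\lambda$ is a finite measure on $\Gamma$, $v\in[0,1]$, and $\int_v^1da/\lambda[0,a]\le1$. Put
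\[
C_t(\lambda)=\int_0^tD(\mu_s\|\lambda)\,ds,\qquad G(t)=\gamma+\eps+\min_{(\lambda,v)}\big(v+C_t(\lambda)\big),\qquad \theta(t)=\inf_{0\le s\le t}\Big(G(s)+\frac{t-s}\eps\Big).
\]
\end{definition}

The minimum is attained: for $t>0$, $C_t$ is lower semicontinuous and tends to infinity with the mass of $\lambda$. Both $G$ and $\theta$ are nondecreasing, and $\theta$ is the largest $(1/\eps)$-Lipschitz function below $G$.

Informally, a hypothesis says that about $M\lambda(a)$ bandits have level $a$, so that an informed player can pay about $R^{v-1}$. Under this hypothesis the data so far have probability about $R^{-C_t(\lambda)}$. Thus $G(t)$ is the highest level that the player can afford to accept under every hypothesis. The danger is that $G$ stays low until the stream runs out. The following deterministic theorem excludes this. Its proof is in Appendix \ref{app-rise}.

\begin{theorem}[The threshold rises]\label{rise}
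If $\mu_t$ is supported on $(\theta(t),1)$ for all $t\in(0,T]$, then $\theta(T)\ge1-\eps^{1/4}$.
\end{theorem}

\begin{theorem}[The threshold strategy]\label{upper}
Consider the following rule. In block $j$, stop at the first value of level at most $\theta(j\eps^2)+\eps$. If this never happens, take the last value. When $M$ and $N/M$ are large enough in terms of $\eps$, the chosen index $I$ satisfies, for every $F$ on $[0,1]$,
\[
\E p_I\le R^{\gamma+9\eps^{1/4}}\big(\STOP(F)+1/R\big).
\]
\end{theorem}

\begin{proof}
The rule uses only past data, and $\theta$ rises by at most $\eps$ in a block. So if no value meets the threshold, Theorem \ref{rise} applies. In all cases the chosen level is at most $\theta(T)+\eps^{1/4}$. Hence, for every hypothesis $(\lambda,v)$,
\begin{equation}\label{pathwise}
p_I\le R^{\,v-1+\gamma+2\eps+\eps^{1/4}+\min(C_T(\lambda),1)}.
\end{equation}

Let $\pi$ be the law of the level, $N'=\lfloor\eps^2N\rfloor/\eps^2$ and $\lambda=N'\pi/M$. We first find a suitable $v$. Let $Y=R^{\mathrm{level}(p_1)-1}$, $U_0=1$ and $U_{i+1}=\E\min(Y,U_i)$, and write $U_i=R^{a_i-1}$. The number $U_N$ is the optimal stopping value for $Y$, so $U_N\le\STOP(F)+1/R$.

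For $b\le a_i$ we have $U_{i+1}\ge R^{b-1}(1-\pi[0,b])$. If also $\pi[0,b]\le\eps$, this gives
\[
b-a_{i+1}\le\frac{\pi[0,b]}{(1-\eps)M}<\eps.
\]
Suppose that $a\in[a_{i+1},a_i]$ and $\pi[0,a+\eps]\le\eps$, and take $b=\min(a+\eps,a_i)$. The display forces $b=a_i$, and then $\lambda[0,a+\eps]\ge(1-\eps)N'(a_i-a_{i+1})$. For all other $a\in[a_N,1]$ we have $\lambda[0,a+\eps]\ge\eps N'/M$. Therefore
\[
\int_{a_N}^1\frac{da}{\lambda[0,a+\eps]}\le\frac N{(1-\eps)N'}+\frac M{\eps N'}\le1+3\eps.
\]
The integrand is nonincreasing, so removing an initial interval of length $3\eps$ leaves an integral of at most $1$. Thus $(\lambda,v)$ is a hypothesis for $v=\min(1,a_N+4\eps)$.

Next we bound a moment of $C_T(\lambda)$, using the reduction to binomials from \cite{Ag}. The contribution of a block to $MC_T(\lambda)$ is its length times the relative entropy of its empirical law with respect to $\pi$. By the chain rule, this is a sum of at most $1/\eps$ binomial terms. By Chernoff's bound, each term exceeds $r$ with probability at most $2e^{-r}$, conditionally on the preceding counts. Hence $\E R^{(1-\eps)C_T(\lambda)}\le(2/\eps)^{1/\eps^3}$. Now use $\min(C,1)\le\eps+(1-\eps)C$ in \eqref{pathwise} and take expectations.
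\end{proof}

On $[1/R,1]$ we have $\STOP(F)\ge1/R$. Since $\eps$ is arbitrary, Theorems \ref{lower} and \ref{upper} prove Theorem \ref{fixed}.

\section{Unknown Distribution: Bernoulli Case}\label{sec-bern}

The means are now hidden, and inspecting a bandit costs heads. Two observations connect this case to the previous one.

First, given a strategy, let $J$ be the bandit used at a uniformly random pull. The event $J\le n$ depends only on the first $n$ bandits and on independent randomness. So $J$ is a randomized stopping rule for the means, and
\begin{equation}\label{sample}
\mathcal S(F)=K\,\E_F\,p_J.
\end{equation}

Second, let $h=\lceil20\log K\rceil$. To \emph{test} bandit $i$, pull it until it has given $h$ heads, and let $X_i$ be $h$ divided by the number of pulls. We define $X_i$ from an infinite sequence of tosses, with $X_i=0$ if $p_i=0$. If the game ends during a test, the loss is only smaller. By Chernoff's bound, for large $K$,
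\begin{equation}\label{test}
\Pr(p_i/2\le X_i\le2p_i\mid p_i)\ge1-K^{-3}.
\end{equation}
Inaccurate tests therefore add at most $1$ to any expected loss below.

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $R=K/N$. Since $\mathcal P\ge1$, we may pass to a subsequence on which $\log R/\log K$ is bounded away from zero. Take $F_0,F_1$ from Theorem \ref{lower}. An accurate test identifies which of the three means a bandit has. Since $K\STOP(F_i)\ge N$,
\[
\OPT(F_i)\le hN+K\STOP(F_i)+1\le(h+2)K\STOP(F_i).
\]
By \eqref{sample} and Theorem \ref{lower}, $\mathcal P(N,K)\ge R^{\gamma-o(1)}/(h+2)$.
\end{proof}

The atoms are inessential. Replace each by a smooth bump of width $K^{-3}$, and mix in a bump of the same width that makes the density at $0$ equal to $1$. Every expected loss changes by $O(1/K)$. So the lower bound holds even for smooth densities whose value at $0$ is known. In particular, the equicontinuity assumption of \cite{RTZ} cannot simply be dropped.

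\subsection{A matching strategy}

Testing the whole stream may cost $hN$ heads, which is too much if $\OPT(F)$ is far below $N$. In that case, however, good bandits are common. The next lemma extends the idea of \cite[Theorem 2.2]{RTZ} to arbitrary distributions. Write $\Lambda=1+\OPT(F)$.

\begin{lemma}[Good bandits are not too rare]\label{common}
We have $\Pr(p_1\le2\Lambda/K)\ge1/(8\Lambda)$.
\end{lemma}

\begin{proof}
Let $x=2\Lambda/K$, call a bandit good if its mean is at most $x$, and let $f$ be the probability of this. We may assume $f<1$. Fix a deterministic optimal strategy and condition on its history upon reaching a bandit. Let $j$ be the number of pulls it would make there if it saw only tails.

The expected number of pulls at this bandit, counted only if it is good, is at most
\[
f\min(K,j+Kjx)\le2Kf\min(1,jx).
\]
The expected number of heads there is at least $(1-f)\min(1,jx)/2$. Summing over bandits, the expected number of pulls of good bandits is at most $4Kf\OPT(F)/(1-f)$. The expected number of other pulls is at most $\OPT(F)/x\le K/2$. Hence $1-f\le8f\OPT(F)$.
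\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Fix $\eps$ and let $R=\max(K/N,K^\eps)$. Test the bandits in turn, and spend all remaining pulls on the first one that is kept. Never keep bandit $1$. For $2\le i\le n_0$, keep bandit $i$ if $X_i\le i/K$. On the later bandits, apply the rule of Theorem \ref{upper} to the values $X_i$. If $I$ is the index kept, the expected loss is at most $\E[hI+2KX_I]+1$.

By Lemma \ref{common} and \eqref{test}, $\Pr(X_i\le4\Lambda/K)\ge1/(16\Lambda)$. So in an infinite stream, the first $i\ge2$ with $X_i\le i/K$ has mean at most $20\Lambda$. Consequently the event $I\le n_0$ contributes at most $20(h+2)\Lambda$, and
\[
\Pr(I>n_0)\le\min\big(1,\,20\Lambda/(\eps N)\big).
\]

By \eqref{sample} and \eqref{test}, the optimal stopping value of the $X_i$ is at most $2\Lambda/K$. Here we use that also observing the $p_i$, or randomizing, cannot lower the stopping value of an i.i.d.\ sequence. The later bandits are independent of the event $I>n_0$. Given this event, Theorem \ref{upper} bounds the expected loss by $hN+2R^{\gamma+9\eps^{1/4}}(2\Lambda+N)$. Altogether the expected loss is
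\[
O_\eps\big(hR^{\gamma+9\eps^{1/4}}\Lambda\big).
\]

It remains to replace $\Lambda$ by $\OPT(F)$. The last bound holds conditionally on the tosses of bandit $1$, and the loss is zero unless its first $K$ tosses include a head. That event has probability $f_1=1-\E(1-p_1)^K$. A deterministic strategy sees only tails with probability $\prod_i\E(1-p_i)^{k_i}$, for some $k_i$ with sum $K$. By Jensen's inequality this is at most $1-f_1$. So $f_1\le\min(1,\OPT(F))$, and $f_1\Lambda\le2\OPT(F)$. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusion and Future Work}

When $N\le K$ and $N/\log K\to\infty$, an arbitrary unknown distribution costs a factor $(K/N)^\gamma$ in the worst case, up to $K^{o(1)}$. At this precision, playing against all distributions is no harder than playing against two distributions on three points.

\subsection{Future Work}

Short streams behave differently. For $N=2$, let $F_0$ give mean $K^{-1/2}$ with probability $K^{-1/4}$, and mean $0$ otherwise. Let $F_1$ give mean $1$ with probability $K^{-1/4}$, and mean $K^{-1/2}$ otherwise. Leaving at the first head shows $\OPT(F_0)\le2$, and leaving after two initial heads shows $\OPT(F_1)=O(\sqrt K)$. Comparing $\Pr(J=1\mid p_1=K^{-1/2})$ with $1/2$ in \eqref{sample} gives $\mathcal P(2,K)=\Omega(K^{1/4})$. So some growth condition on $N$ is necessary in Theorem \ref{main}.

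We have not determined the exponent when $N$ is proportional to $\log K$, or the size of the factor $K^{o(1)}$.

\appendix

\section{Proof of Lemma \ref{const}}\label{app-const}

The function $y(1+y)^{g-1}$ increases from $0$ to $\infty$, so the root $y$ is unique and continuous in $g$. Its equation gives $g/(1+g)^2\le y\le g/(1+g+g^2)$. Hence $gy<1$, and $v(g)\to1$ as $g\to0$. At $g=1$ we have $y=1/4$ and $v=9/25$, which gives the claim about the range of $v$.

The three identities follow from $(1+y)(1+g^2y)=(1-gy)^2+(1+g)^2y$ and the equation for $y$. Cauchy--Schwarz gives $\sqrt v\le(1-gy)/(1+gy)$. Thus $z^{-g}\le1+gy\le2/(1+\sqrt v)$, which proves the stated inequality.

With $q=g/(1+g)$ we have $gy\ge q^2$, so $v\le e^{-4q^2}$. Hence $\gamma\le\max_q qe^{-4q^2}=(8e)^{-1/2}<0.22$. For $g=3/5$ we have $y<0.257$, because $2.56\cdot0.257>0.6579>0.6\cdot1.257^{0.4}$. Then $v>0.5209$, and $\gamma>\frac38\cdot0.5209>25/128$. \qed

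\section{Proof of Theorem \ref{rise}}\label{app-rise}

We assume throughout that $\mu_t$ is supported above $\theta(t)$. We also assume $\theta(T)<1$, since otherwise there is nothing to prove. After two preliminary bounds on $\theta$, we prove an invariant by examining the first time at which it could fail. Two estimates needed for this are proved in the last two subsections.

\subsection{Two lower bounds on the threshold}

Let $H(\mu)=\inf\{D(\mu\|\kappa):(\kappa,0)\text{ is a hypothesis}\}$.

\begin{lemma}\label{compare}
We have $\theta(t)\ge4\gamma t$. Moreover, for every $q\in[4\gamma,1]$,
\[
\theta(t)\ge\varphi_q(t):=\min\Big\{4\gamma,\ \gamma+\int_0^t\min\big(q,H(\mu_s)\big)\,ds\Big\}\ge\gamma e^t.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be either $t\mapsto4\gamma t$ or $\varphi_q$. It is $1$-Lipschitz, and $\varphi(0)<\theta(0)$. To prove $\varphi\le\theta$, it suffices to show that if $\varphi\le\theta$ on $[0,t]$, then
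\begin{equation}\label{safe}
C_t(\lambda)\ge\varphi(t)-v-\gamma\quad\text{for every hypothesis }(\lambda,v).
\end{equation}
Indeed, \eqref{safe} gives $\varphi\le G$, and hence $\varphi\le\theta$, up to time $\min(t+\eps,T)$.

Write $L(a)=\lambda[0,a]$ and $D_s=D(\mu_s\|\lambda)$, and assume $v<\varphi(t)$. There are no data on $[0,\varphi(s)]$ at time $s$, so $D_s\ge L(\varphi(s))$.

For $\varphi(t)=4\gamma t$, put $d=\varphi(t)-v$. Cauchy--Schwarz gives
\[
C_t(\lambda)\ge\frac1{4\gamma}\int_v^{v+d}L\ge\frac{d^2}{4\gamma}\ge d-\gamma.
\]

For $\varphi=\varphi_q$, put $\psi(a)=1-\int_a^1 1/L$. Let $b$ be the infimum of the $a\in(v,\varphi(t)]$ with $L(a)\psi(a)\ge a$, or $b=\varphi(t)$ if there are none. For such an $a$, moving the mass of $\lambda$ on $[0,a]$ to $0$ gives a hypothesis with second coordinate $0$. This move does not change $D_s$ if $\varphi(s)\ge a$. So $D_s\ge H(\mu_s)\ge\varphi'(s)$ whenever $\varphi(s)>b$. These times contribute at least $\varphi(t)-\max(b,\gamma)$ to $C_t(\lambda)$, which proves \eqref{safe} if $b\le\max(v,\gamma)$.

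Otherwise let $\alpha=b/\psi(b)$, so that $L\le\alpha$ on $[0,b)$. When $\varphi(s)<b$, replace the mass of $\lambda$ on $[0,\varphi(s)]$ by an atom of size $\alpha$ at $0$. This again gives a hypothesis with second coordinate $0$. Hence
\[
\varphi'(s)\le\alpha+D_s-L(\varphi(s)),\qquad\text{and so}\qquad D_s\ge L(\varphi(s))\,\varphi'(s)/\alpha.
\]
Put $d=b-v$. Since $\int_v^b1/L\le\psi(b)$, the average of $L$ on $[v,b]$, or on any final part of it, is at least $d/\psi(b)$. The times with $\varphi(s)<b$ therefore contribute at least
\[
\frac1\alpha\int_\gamma^bL\ge\frac db\min(d,b-\gamma)\ge d-\max(b/4,\gamma)=d-\gamma.
\]
Adding the two contributions proves \eqref{safe}.

Finally, a hypothesis $(\kappa,0)$ has $\kappa[0,a]\ge a$. So $H(\mu_s)\ge\varphi_q(s)$, and $\varphi_q'\ge\varphi_q$ until $\varphi_q$ reaches $4\gamma$.
\end{proof}

In particular, $\theta(1/4)\ge\gamma e^{1/4}>1/4$.

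\subsection{The invariant}

We compare the game with simplified games in which all the mass above the threshold is gathered into one atom at the threshold, and the worst level is some $\omega\le1$.

\begin{definition}[Witness]
Fix $t$ and write $\theta=\theta(t)$. A \emph{witness} at time $t$ is a tuple $(\lambda,v,x,w,A)$. Here $\lambda$ is a measure on $\Gamma\cap[0,\theta)$ of total mass $\ell$, $v\in[0,\theta]$, $x$ maps $\Gamma\cap[\theta,1)$ to $[0,1]$, and $w,A\ge0$. With $0/0=0$, we require
\begin{align}
&\int_v^\theta\frac{da}{\lambda[0,a]}+\frac w{\ell+A}\le1,\label{W1}\\
&\frac w{l+\kappa(x)}\le\int_\theta^1\frac{da}{l+\kappa[\theta,a]}\quad\text{for all $l>0$ and all measures $\kappa$ on }\Gamma\cap[\theta,1).\label{W2}
\end{align}
Put $\omega=\theta+w$ and $Z(A)=\int_0^t\kl(\mu_s(x)\|A)\,ds$. The \emph{cost} and \emph{value} of the witness are
\[
\mathcal C=\int_0^t\sum_{a<\theta}\kl(\mu_s(a)\|\lambda(a))\,ds+Z(A)+(1-t)(\ell+A),\qquad V=\omega-v-\mathcal C-\gamma+\frac{1-\omega}4.
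\]
The witness is \emph{flat} if $v=\theta$ and $\ell+A=w>0$.
\end{definition}

Taking $\kappa=0$ in \eqref{W2} shows that $\omega\le1$. Flat witnesses correspond to the distribution $F_1$ of Theorem \ref{lower}. The exact value of $\gamma$ enters only through the first of the following lemmas.

\begin{lemma}[Flat witnesses]\label{flat}
If $t\ge1/4$ and $\theta(t)<4\gamma$, every flat witness at time $t$ has $V\le0$.
\end{lemma}

\begin{lemma}[A scalar inequality]\label{scalar}
Let $\rho\ge1/3$, $l,A>0$, $B,\nu\ge0$ and $A+\rho\kl(\nu\|A)\le Q<3/4$. Suppose that $l+B\ge1$, and that
\[
l+B\ge1+\Big(\frac1{4l}+\rho\Big)(B-B')-\rho\nu\log\frac B{B'}\qquad(0<B'<B).
\]
Let $p=Q/(1-Q/3)$. Then $pl\ge(1-p)A$ or $p(l+B)\ge B^pA^{1-p}$.
\end{lemma}

\begin{lemma}[The invariant]\label{invariant}
For $t\in[1/4,T]$, every witness at time $t$ has $V<\eps t$.
\end{lemma}

\begin{proof}
\emph{Step 1: the initial time.} By \eqref{W1}, $\ell+A\ge\omega-v$, and $\lambda[0,a]\ge a-v$ for $a<\theta$. There are no data on $[0,\gamma e^s]$ at time $s$. So at $t=1/4$,
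\[
\mathcal C\ge\int_0^{1/4}(\gamma e^s-v)\,ds+\tfrac34(\omega-v),\qquad\text{and hence}\qquad V\le\tfrac14-\gamma e^{1/4}<0.
\]

\emph{Step 2: a first failure.} Suppose the lemma fails, and let $t$ be the infimum of the times at which it does. Take violating witnesses at times tending to $t$. Their masses $\ell+A$ are at most $1/\eps$. Pass to a subsequence on which they split $\Gamma$ in the same way and all their coordinates converge. Conditions \eqref{W1} and \eqref{W2} pass to the limit, and the cost is lower semicontinuous.

The number $\theta(t)$ may be a grid point that lay in the lower part along the subsequence. In that case set $x(\theta(t))=1$ and transfer its mass from $\lambda$ to $A$. This preserves \eqref{W1}. It preserves \eqref{W2}, because an atom of $\kappa$ at $\theta(t)$ can be absorbed into $l$. By subadditivity it does not increase the cost.

So some witness at time $t$ has $V\ge\eps t$, and $t>1/4$ by Step 1.

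\emph{Step 3: moving a witness backward.} Consider any witness at this time $t$ with $V>0$. For small $\Delta>0$, let $d=\theta-\theta(t-\Delta)\le\Delta/\eps$. The interval $[\theta-d,\theta)$ contains no grid point, and the data equal $\mu_t$ on $(t-\Delta,t]$. Put
\[
m=A-\kl(\mu_t(x)\|A)\le A.
\]
We construct a witness at time $t-\Delta$ with the same $\lambda$, and call its value $V'$.

(a) Suppose $w=0$. Then $v<\theta$, since otherwise $V\le(1-\theta)/4-\gamma<0$. The tuple $(\lambda,v,0,d,0)$ is a witness, and $V'\ge V$.

(b) Suppose $w>0$ and the witness is not flat. Fix $b>0$, put $f=b^2d/w$, and take
\[
v'=\min(v,\theta-d),\quad x'=(1-f)x,\quad A'=(1-f)A,\quad w'=\Big(\sqrt{fd}+\sqrt{(1-f)w}\Big)^2.
\]
By Cauchy--Schwarz, for $l>0$ and $B\ge0$,
\[
\frac{w'}{l+(1-f)B}\le\frac dl+\frac w{l+B}.
\]
This proves \eqref{W2}, and also \eqref{W1} if $v<\theta$. If $v=\theta$, then $\ell+A>w$, and \eqref{W1} holds for small $\Delta$ by continuity.

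Up to $O(\Delta^2)$, the number $\omega$ changes by $-(b-1)^2d$, and the cost changes by $\Delta m-f(Z(A)+(1-t)A)$. With $Q=(Z(A)+(1-t)A)/w$, we obtain
\begin{equation}\label{stepb}
V'-V\ge d\Big(b^2Q-\tfrac34(b-1)^2\Big)-\Delta m-O(\Delta^2).
\end{equation}

(c) Suppose the witness is flat. By Lemma \ref{flat}, $\theta\ge4\gamma$. Also
\[
0<V\le tw-\gamma+(1-\theta-w)/4\le t(1-\theta)-\gamma,
\]
so $t>\gamma/(1-4\gamma)>7/8$. The tuple $(\lambda,\theta-d,x,w,A)$ is a witness, and $V'-V=d/4-\Delta m$.

In every case $V'\ge V-O(\Delta)$. By the minimality of $t$, \emph{all} witnesses at time $t$ therefore have $V\le\eps t\le\eps$.

Now fix a witness with $V=\eps t$. We will show that $V'\ge V-O(\Delta^2)$, which contradicts the minimality of $t$. Only cases (b) and (c) remain, so $w>0$.

\emph{Step 4: the speed of the threshold.} On each time block, $G$ is nondecreasing and is an infimum of affine functions. So it is left-continuous. If $\theta<G(t)$, it follows that $d=\sigma\Delta$ for small $\Delta$, with $\sigma=1/\eps$.

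If $\theta=G(t)$, let $(\lambda^*,v^*)$ attain the minimum in $G(t)$. Then $v^*<\theta$, so $l:=\lambda^*[0,\theta)>0$. Put $B=\lambda^*(x)$. Using the same hypothesis at time $t-\Delta$ shows that $d\ge\sigma\Delta$, where
\[
\sigma=D(\mu_t\|\lambda^*)\ge l+\kl(\mu_t(x)\|B).
\]
For $0<p<1$ and $\mu\ge0$, we have $p\kl(\mu\|B)+(1-p)\kl(\mu\|A)\ge pB+(1-p)A-B^pA^{1-p}$. Therefore
\begin{equation}\label{speed}
p\sigma-(1-p)m\ge\max\big\{pl-(1-p)A,\ \ p(l+B)-B^pA^{1-p}\big\}.
\end{equation}

We next build witnesses from $\lambda^*$. Let $B'=B$ or $0<B'<B$, and put $\xi=l/(l+B-B')$, so that $l+\xi B'=\xi(l+B)$. Consider
\[
\big(\lambda^*|_{[0,\theta)},\ v^*,\ \xi x,\ \xi w,\ \xi B'\big).
\]
It satisfies \eqref{W2} because $\xi\le1$. It satisfies \eqref{W1} because \eqref{W2} for $(x,w)$ gives $w/(l+B)\le\int_\theta^1da/\lambda^*[0,a]$. By subadditivity, the levels in $[\theta,1)$ contribute at least $Z(B)$ to $C_t(\lambda^*)$. Since $\theta=\gamma+\eps+v^*+C_t(\lambda^*)$, the value of this witness is at least
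\[
\eps+Z(B)-\xi Z(B')+\xi w-\xi(1-t)(l+B)+(1-\xi)w/4.
\]
By Step 3 its value is at most $\eps$. Dividing by $\xi$ gives
\begin{equation}\label{hybrid}
(1-t)(l+B)\ge w+\frac{w(B-B')}{4l}+Z(B)-Z(B').
\end{equation}

\emph{Step 5: the contradiction.} In case (c) we need $\sigma/4\ge m$. If $\theta<G(t)$, then $\sigma\ge1/(1-t)>8$ and $m\le1$. If $\theta=G(t)$, then \eqref{hybrid} with $B'=B$ gives $l+B\ge8w\ge8A$. Since $8^{4/5}>5$, the claim follows from \eqref{speed} with $p=1/5$.

In case (b), the bracket in \eqref{stepb} is unbounded in $b$ if $Q\ge3/4$, and we are done because $\sigma>0$. If $Q<3/4$, its maximum is $Q/(1-4Q/3)=p/(1-p)$, where $p=Q/(1-Q/3)$. So we need $p\sigma\ge(1-p)m$. This is clear if $A=0$. It is also clear if $\theta<G(t)$, because $Q\ge\eps A$.

Otherwise let $\nu=t^{-1}\int_0^t\mu_s(x)\,ds$. Then
\[
Z(A)\ge t\kl(\nu\|A),\qquad Z(B)-Z(B')=t(B-B')-t\nu\log(B/B').
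\]
Divide $l,A,B,B',\nu$ by $w/(1-t)$, and put $\rho=t/(1-t)\ge1/3$. By \eqref{hybrid}, the assumptions of Lemma \ref{scalar} hold. Its conclusion is homogeneous in $l,A,B$, so \eqref{speed} gives $p\sigma\ge(1-p)m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rise}]
Let $t\in(1/4,T)$ be a point at which $\theta$ is differentiable. As in Step 4, either $\theta'(t)=1/\eps$, or $\theta(t)=G(t)$ and $\theta'(t)\ge l=\lambda^*[0,\theta)$. In the second case the witness $(\lambda^*|_{[0,\theta)},v^*,0,0,0)$ has value at least $\eps-(1-t)l+(1-\theta)/4$. By Lemma \ref{invariant} this is less than $\eps$. So in both cases
\[
\theta'(t)\ge\frac{1-\theta(t)}{4(1-t)}.
\]
Thus $(1-\theta(t))(1-t)^{-1/4}$ is nonincreasing on $[1/4,T]$. It is less than $1$ at $t=1/4$, and so $1-\theta(T)\le\eps^{1/4}$.
\end{proof}

\subsection{Proof of Lemma \ref{flat}}

We must show that
\begin{equation}\label{goal}
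w-\mathcal C\le\gamma-(1-\omega)/4.
\end{equation}
Let $g,z\in(0,1]$ and $k=z^{-g}$. Let $c\le\big(\sqrt{z\theta}+\sqrt{(1-z)w}\big)^2$ satisfy $gc\le4\gamma$. We first prove
\begin{equation}\label{tilt}
w-\mathcal C\le t(wk-gc)+g(\theta-\gamma)\max\Big(1,\frac{wk}{4\gamma}\Big).
\end{equation}

Set $W(a)=za/\theta$ for $a<\theta$, and $W(a)=1-(1-z)x(a)\ge z^{x(a)}$ for $a\ge\theta$. For a hypothesis $(\kappa,0)$, put $K_1=\int_0^\theta\kappa[0,a]\,da$ and $K_2=\kappa[0,\theta)+\kappa(x)$. Cauchy--Schwarz and \eqref{W2} give $\theta^2/K_1+w/K_2\le1$. A second use of Cauchy--Schwarz gives
\[
\kappa(1-W)=zK_1/\theta+(1-z)K_2\ge c.
\]
There are no data at level $0$. So \eqref{dual} yields $H(\mu_s)\ge c-Y_s$, where
\[
Y_s=\sum_{0<a<\theta}\mu_s(a)\log\frac\theta{za}+\mu_s(x)\log\frac1z\ge0.
\]
Take $q=\min(1,4\gamma/g)\ge c$ in Lemma \ref{compare}, and let $\varphi=\varphi_q(t)\le\theta<4\gamma$. Then
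\[
\int_0^tY_s\,ds\ge ct-\varphi+\gamma.
\]

By the same lemma, a level $a\in(0,\theta)$ carries no data during $(t_a,t]$, where
\[
t_a=\min\Big\{\frac a{4\gamma},\ \Big(t-\frac{(\varphi-a)^+}q\Big)^+\Big\}.
\]
If $t_a>0$, then $t_a\le t-g(\varphi-a)/(4\gamma)$. Since $(\theta/a)^g\le1+g(\theta-a)/a$, in all cases
\[
t_a(\theta/a)^g\le\bar t:=t+g(\theta-\varphi)/(4\gamma).
\]
Apply \eqref{dual} to the cost, with multiplier $k(\theta/a)^g$ at level $a$ during $(0,t_a]$, and with multiplier $k$ in $Z(A)$. Since $\ell+A=w$, this gives
\[
\mathcal C\ge g\int_0^tY_s\,ds+w(1-k\bar t).
\]
Hence $w-\mathcal C\le t(wk-gc)+g(\varphi-\gamma)+g(\theta-\varphi)wk/(4\gamma)$, which implies \eqref{tilt}.

We now choose the parameters according to $r=\theta/\omega\ge\theta>1/4$.

\emph{Case $r\ge3/4$.} Take $z=1$, $c=\theta$ and $g=w/\theta$. Then \eqref{tilt} gives $w-\mathcal C\le w(1-\gamma/\theta)$. Since $w\le\theta/3$, $\theta>1/4$ and $\gamma>3/16$,
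\[
w(3/4-\gamma/\theta)\le\max(0,\theta/4-\gamma/3)\le\gamma-(1-\theta)/4.
\]
This implies \eqref{goal}.

\emph{Case $25/64\le r<3/4$.} Choose $g$ with $v(g)=r$, and take $z=1/(1+y)$ and $c=\omega/(1+g^2y)$. By Lemma \ref{const} these are allowed, and $wk=gc\le2(1-\sqrt r)\le3/4<4\gamma$. The definition of $\gamma$ gives $g(r-\gamma)\le\gamma$. So by \eqref{tilt},
\[
w-\mathcal C\le\frac{\gamma(r\omega-\gamma)}{r-\gamma}=\gamma-\frac{\gamma r}{r-\gamma}(1-\omega).
\]
This implies \eqref{goal}, since $\gamma r/(r-\gamma)\ge1/4$ for $r\le3/4$.

\emph{Case $1/4<r<25/64$.} Put $u=\sqrt r\in(1/2,5/8)$. Take $g=1$, $z=(1+u)/2$ and $c=3\omega/4$. These are allowed, since $\big(\sqrt{z\theta}+\sqrt{(1-z)w}\big)^2=\omega z$. We have $wk=2\omega(1-u)$ and $t\le\theta/(4\gamma)$, so \eqref{tilt} gives
\[
w-\mathcal C\le\frac{u^2\omega^2(5/4-2u)+(u^2\omega-\gamma)\max\{4\gamma,\,2\omega(1-u)\}}{4\gamma}.
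\]
For fixed $u$, the right side grows with $\omega$ at rate at least $u^2>1/4$. It therefore suffices to bound it by $\gamma$ at $\omega=1$. The two branches of the maximum require
\[
2u^2(5/8-u)\le4\gamma(2\gamma-u^2)\qquad\text{and}\qquad \tfrac{13}4u^2-4u^3-2\gamma(1-u)\le4\gamma^2.
\]
The first holds because $2\gamma>(5/8)^2$ and $2u^2<4\gamma<4\gamma(5/8+u)$. For the second, replace $2\gamma$ on the left by the smaller number $25/64$. The resulting cubic is concave on $[1/2,5/8]$. At $u=0.59$ its value is below $0.150$ and its slope lies in $(0,0.05)$. So it stays below $0.152<4\gamma^2$. \qed

\subsection{Proof of Lemma \ref{scalar}}

Note that $0<p<1$ and $p=Q(1+p/3)$. If $B\le A$, then $p(l+B)\ge p\ge A\ge B^pA^{1-p}$. So assume that $r=B/A>1$ and $pl<(1-p)A$. Since $A\le Q$, the latter gives
\[
\frac1{4l}>S:=\frac{1+p/3}{4(1-p)}.
\]
Use the assumption of the lemma with $B'=\beta A$, where $\beta=\rho/(S+\rho)$. By \eqref{dual},
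\[
p\nu\log(r/\beta)\le\kl(\nu\|A)+A\big((r/\beta)^p-1\big).
\]
Also $p\ge A(1+p/3)+\rho\kl(\nu\|A)$. Combining these, and then using the weighted AM--GM inequality, we get
\begin{align*}
\frac{p(l+B)}A&\ge(1-p)(4S+\rho)+p(S+\rho)r-\rho^{1-p}(S+\rho)^pr^p\\
&\ge r^p(S+\rho)^p\big[(4S+\rho)^{1-p}-\rho^{1-p}\big]\\
&=r^p\Big(1+\frac p3\Big)\cdot\frac14\int_{-1}^3(1+\zeta u)^{-p}\,du,\qquad\text{where }\zeta=\frac S{S+\rho}\le\frac{3+p}{7-3p}.
\end{align*}
It remains to show that
\[
U(p,\zeta):=\Big(\frac14\int_{-1}^3(1+\zeta u)^{-p}\,du\Big)^{-1/p}=\Big(\frac{(1+3\zeta)^{1-p}-(1-\zeta)^{1-p}}{4\zeta(1-p)}\Big)^{-1/p}\le(1+p/3)^{1/p}.
\]
Both sides are nonincreasing in $p$, the left because it is a power mean. For $p\ge1/2$, we have
\[
U(p,\zeta)\le U(\tfrac12,\zeta)=\tfrac14\big(\sqrt{1+3\zeta}+\sqrt{1-\zeta}\big)^2\le\tfrac43\le(1+p/3)^{1/p}.
\]

For $p\le1/2$, the derivative of $U$ in $\zeta$ has the sign of $\int_{-1}^3u(1+\zeta u)^{-p-1}du$. This integral is nonincreasing in both $p$ and $\zeta$. It vanishes at $(1/2,2/3)$, where $U(1/2,\cdot)$ has its maximum. So $U$ is nondecreasing in $\zeta$ for $\zeta\le2/3$.

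For $p\in[p_1,p_2]$ it therefore suffices to compare $U(p_1,\bar\zeta)$ with $(1+p_2/3)^{1/p_2}$, where $(3+p_2)/(7-3p_2)\le\bar\zeta\le2/3$. The following four evaluations finish the proof. In the first, $U(0,\zeta)$ is the geometric mean.
\[
\begin{array}{c|c|c|c}
[p_1,p_2]&\bar\zeta&U(p_1,\bar\zeta)&(1+p_2/3)^{1/p_2}\\\hline
{[0,\,0.2]}&0.50&<1.376&>1.380\\
{[0.2,\,0.3]}&0.55&<1.370&>1.373\\
{[0.3,\,0.4]}&0.59&<1.366&>1.367\\
{[0.4,\,0.5]}&0.64&<1.355&>1.361
\end{array}
\]
\qed

\end{document}
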